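# CGE Learning of Mealy Automata: A Corrected Sample Bound with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correctness theorem for Meinke's *congruence generator extension* (CGE) algorithm asserts that a Mealy automaton is learned once all observations of length at most $2n+1$ are present, where $n$ is the length of its longest acyclic path. We show that this is false: no learner achieves it, even with $2n+1$ replaced by any function in $o(n^2)$. We then give a short proof that CGE learns a finite state automaton from every finite set of its observations that is complete up to an explicit length $\kappa$. This length is exact for each automaton, and is at most $2N-1$ for an automaton with $N$ states.

## 1 Introduction

The CGE algorithm of [Meinke 2010] infers a Mealy automaton from observations of its behaviour. It runs through pairs of input strings in a fixed order and identifies each pair unless the observations forbid it. The identifications are stored as a string rewriting system (SRS).

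The main result of that paper, Correctness Theorem 4.7, makes the following assertion about a consistent automaton $\mathfrak A$.

> **(M)** Let $n$ be the length of the longest acyclic path in $\mathfrak A$. Whenever a set $\Lambda$ of observations on $\mathfrak A$ includes all those of length at most $2n+1$, the hypothesis that CGE computes from $\Lambda$ is behaviourally equivalent to $\mathfrak A$.

Our aim is a simple proof of the correctness of CGE. However, (M) cannot be proved as printed, because it is false. We establish three results, for finite state automata and finite observation sets.

(1) There are two inequivalent automata and a single set $\Lambda$ that meets the hypothesis of (M) for both. So (M) fails for CGE and for every other learner (Proposition 4.3).

(2) CGE returns the minimal automaton equivalent to $\mathfrak A$ whenever $\Lambda$ is *characteristic* in the sense of Definition 4.4 (Theorem 4.5).

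(3) Let $L\ge1$. The assertion obtained from (M) by writing $L$ for $2n+1$ holds if, and only if, $L$ is at least an explicit number $\kappa(\mathfrak A)$ (Theorem 4.7). For $N$ states, $\kappa(\mathfrak A)\le 2N-1$ (Corollary 4.8).

The sufficiency in (3) is immediate from (2). The necessity shows that our proof of (2) covers every automaton for which (M) is true. Moreover, (M) becomes true for all finite state automata if $n$ is read as the number of states minus one.

Section 1.1 describes earlier work, and Section 2 fixes notation. In Section 3 we prove the one fact about completion that we need. Section 4 contains the counterexample and the correctness proof, and Section 5 concludes. No result of [Meinke 2010] is assumed.

### 1.1 Earlier Correctness Proofs for State Merging

The argument outlined in [Meinke 2010] passes through a Convergence Theorem, which bounds the lengths of normal forms by considering the loops of $\mathfrak A$. The details are deferred there, and we know of no published version of them.

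Our argument is closest to the correctness proof for RPNI in [Oncina and Garcia 1992]. From it we take the least representatives of states, their one-letter extensions, and the idea that a sample separating these blocks every wrong merge. Characteristic samples go back to [Gold 1978]. The RPNI method has been carried over to Moore machines in [Giantamidis and Tripakis 2016] and to $\omega$-automata in [Bohn and Löding 2021]. The sample length "depth plus degree of distinguishability plus one" in Corollary 4.8 comes from [Trakhtenbrot and Barzdin 1973], and the bound on distinguishing strings comes from [Moore 1956].

For CGE the RPNI idea takes a very short form. We compare the current congruence with the Nerode congruence and inspect the first wrong rule. This needs no analysis of loops, no convergence theorem, and no folding of prefix trees.

## 2 Observations and Congruences

Let $\Sigma$ and $\Omega$ be finite non-empty input and output alphabets. We write $<$ for the short-lex ordering of $\Sigma^*$. It is a well-ordering, and $u<v$ implies $uw<vw$.

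Throughout, $\mathfrak A$ is a finite state Mealy automaton whose output values are the distinct symbols of $\Omega$. Distinctness is what [Meinke 2010] calls consistency. Finiteness loses nothing in (M), since a bound on acyclic paths leaves only finitely many reachable states.

**2.1. Definition.**

(i) For $u\in\Sigma^+$, let $f(u)$ be the last output of $\mathfrak A$ on input $u$. For $\omega\in\Omega$, put $f(\omega)=\omega$.

(ii) An *observation* on $\mathfrak A$ is a pair $(u,f(u))$ with $u\in\Sigma^+$. We write $lhs(\Lambda)$ for the set of inputs of an observation set $\Lambda$, and $\Lambda_{\le L}$ for the set of all observations with $|u|\le L$.

(iii) The set $\Lambda$ *separates* $u,v\in\Sigma^*$ if there is $w\in\Sigma^+$ with $uw,vw\in lhs(\Lambda)$ and $f(uw)\ne f(vw)$.

**2.2. Definition.** A *state congruence* is an equivalence relation $\equiv$ on $\Sigma^*$ such that $u\equiv v$ implies $uw\equiv vw$. Given $\Lambda$, its *output congruence* $\equiv^\Lambda$ is the equivalence relation on $\Sigma^+\cup\Omega$ generated by

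$$\Lambda\ \cup\ \{(u\sigma,v\sigma)\mid u\equiv v,\ \sigma\in\Sigma\}.$$

The *quotient automaton* has the $\equiv$-classes as states and starts in $[\varepsilon]$. On input $\sigma$ it moves from $[u]$ to $[u\sigma]$ and outputs the $\equiv^\Lambda$-class of $u\sigma$. It is *behaviourally equivalent* to $\mathfrak A$ if $\equiv^\Lambda$ equals $\ker f=\{(p,q)\mid f(p)=f(q)\}$.

This is Definition 2.4 of [Meinke 2010], written out for a quotient of the term automaton.

**2.3. Definition.** The *Nerode congruence* of $\mathfrak A$ is the state congruence

$$u\sim v\iff f(uw)=f(vw)\ \text{ for all } w\in\Sigma^+.$$

Let $\hat u$ be the least string in the $\sim$-class of $u$. Put $S=\{\hat u\mid u\in\Sigma^*\}$ and $K=S\cup S\Sigma$.

Strings that reach the same state are $\sim$-equivalent, so $\mathfrak A$ has at least $|S|$ states. The set $S$ contains $\varepsilon$. It is prefix closed, because $\hat x<x$ implies that $\hat xy$ is a smaller member of the class of $xy$. Hence every proper prefix of a member of $K$ lies in $S$.

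## 3 String Rewriting and Completion

**3.1. Definition.** An SRS $R$ is a finite set of rules $l\to r$ with $l,r\in\Sigma^*$. Such a rule rewrites $lz$ to $rz$ for any $z\in\Sigma^*$. We call $R$ *reducing* if $r<l$ in every rule. Every string then rewrites to some irreducible string, called a *normal form*. We call $R$ *complete* if it is reducing and each $u$ has exactly one normal form, written $Norm_R(u)$. The least state congruence containing $R$ is denoted by $\equiv_R$.

The relation $\equiv_R$ is the equivalence relation generated by single rewrite steps. If $R$ is complete, these steps preserve normal forms, and so

$$u\equiv_R v\iff Norm_R(u)=Norm_R(v).\tag{1}$$

In that case $\equiv_R$ is also the bi-rewriting relation of [Meinke 2010], which relates strings having a common reduct.

**3.2. Prefix Completion Algorithm.** Let $R$ be reducing. A *tower* is the list $l_1,\dots,l_h$, in order of length, of all left hand sides that are prefixes of a prefix-maximal left hand side $l_h$. For $i>1$ write $l_i=l_{i-1}e_i$. Define $X_i$ and $m_i=\min X_i$ recursively: $X_i$ consists of the right hand sides of the rules for $l_i$, together with $m_{i-1}e_i$ if $i>1$.

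A *pass* computes these sets for every tower and adds all rules $t\to m_i$ with $t\in X_i\setminus\{m_i\}$. Passes are repeated until one adds nothing new. The result is $C(R)$.

This is Algorithm 1 of [Meinke 2010]. We read its pseudocode as intended: the working set is emptied for each block, and only a new rule triggers another pass.

**3.3. Lemma.** *If $R$ is reducing, then Algorithm 3.2 terminates, $C(R)$ is complete, and $\equiv_{C(R)}$ equals $\equiv_R$.*

**Proof.** By induction on $i$, every $t\in X_i$ satisfies $t<l_i$ and $t\equiv_R l_i$. So the new rules are reducing, lie in $\equiv_R$, and use no string longer than the longest original left hand side. There are finitely many such rules, which gives termination.

For uniqueness of normal forms we use the induction familiar from Newman's Lemma (cf. [Huet 1980]). Let $w$ be reducible in $C(R)$, and assume uniqueness below $w$. The left hand sides that are prefixes of $w$ form an initial part $l_1,\dots,l_j$ of a tower of the last pass. Write $w=l_iz_i$ for $i\le j$. Every one-step reduct of $w$ lies in some $X_iz_i$. The members of $X_iz_i$ are below $w$ and reach $m_iz_i$ in at most one step, so they have the same normal form. Consecutive sets $X_{i-1}z_{i-1}$ and $X_iz_i$ share the string $m_{i-1}z_{i-1}$. Hence all one-step reducts of $w$ have the same normal form. ∎

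## 4 Correctness of CGE Learning

We first recall the algorithm (Algorithms 4.2 and 4.4 of [Meinke 2010]).

**4.1. CGE Learning Algorithm.** Let $\Lambda$ be a finite non-empty set of observations. Call a string *listed* if it is a prefix, possibly empty, of a member of $lhs(\Lambda)$. A *candidate* is a rule $u\to v$ with $u,v$ listed and $v<u$.

Start with $R=\emptyset$. Examine the candidates in increasing order of $u$, and for fixed $u$ in increasing order of $v$. Skip $u\to v$ if $R$ already rewrites $u$ to $v$. Otherwise form $R'=C(R\cup\{u\to v\})$. *Reject* the candidate if $\Lambda$ contains $(x\sigma,\omega)$ and $(y\sigma,\omega')$ with $\sigma\in\Sigma$, $\omega\ne\omega'$ and $Norm_{R'}(x)=Norm_{R'}(y)$. If it is not rejected, *accept* it and replace $R$ by $R'$.

The *hypothesis* $H(\Lambda)$ is the quotient automaton given by $\equiv_R$ and $\equiv_R^\Lambda$ for the final $R$.

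By Lemma 3.3, $R$ is always complete, and $\equiv_R$ is the state congruence generated by the candidates accepted so far. By (1) and closure under appending strings, the rejection test has the following form.

> **(T)** A candidate $u\to v$ that is not skipped is rejected if, and only if, the state congruence generated by $R$ and $(u,v)$ relates two strings that $\Lambda$ separates.

Before proving correctness, we show that the bound in (M) must be changed. In the next example a bit is carried through $k$ levels. It survives a level only if the input drives a counter through $k$ steps there. An acyclic path that crosses the level cannot do this.

**4.2. Example.** Let $k\ge2$, $\Sigma=\{a,b,c\}$ and $\Omega=\{0,1\}$. The states are the tuples $(i,x,y,t)$ with *level* $i\in\{0,\dots,k\}$, bits $x,y$, and $t\in\mathbb Z/k\mathbb Z$. For $i<k$ there are transitions

$$\begin{aligned}
(i,x,y,t)&\xrightarrow{\ a\ }(i,\ x,\ x\cdot y,\ t+1),\\
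(i,x,y,0)&\xrightarrow{\ b\ }(i,\ x,\ 1,\ 0),\\
(i,x,y,0)&\xrightarrow{\ c\ }(i+1,\ y,\ 0,\ 0).
\end{aligned}$$

All remaining transitions are self-loops. A transition from $(i,x,y,t)$ outputs $x$ if $i=k$, and $0$ otherwise. For $x\in\{0,1\}$, let $\mathfrak A_x$ be this automaton with initial state $(0,x,0,0)$.

**4.3. Proposition.** *The automata $\mathfrak A_0$ and $\mathfrak A_1$ are inequivalent, agree on all inputs of length at most $k^2$, and have no acyclic path longer than $6k$. Consequently (M) is false. It remains false if CGE is replaced by any map from observation sets to automata, and $2n+1$ by any function in $o(n^2)$.*

**Proof.** For $i<k$, the input $ba^kc$ leads from $(i,x,0,0)$ to $(i+1,x,0,0)$. So the last output of $\mathfrak A_x$ on $(ba^kc)^ka$ is $x$, and the automata are inequivalent.

Consider any input on which their last outputs differ. The two runs always have the same $i$ and $t$. They must reach level $k$ without ever being in the same state at the same time. Both begin each level with $y=0$ and $t=0$. If no $a$ were read on some level $i<k$, their $y$ bits would stay equal, and the runs would meet on leaving that level. So $a$ is read there, and at least $k$ times, since $t$ must return to $0$. The input is therefore longer than $k^2$.

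Now consider an acyclic path, starting anywhere. The level never decreases, and $x$ changes only when the level does. So the path has at most $2k$ states on each of its first and last levels. It enters any intermediate level at $(i,x,0,0)$ and leaves from a state with $t=0$. Suppose it reads $a$ on that level, for the first time at $(i,x,y,0)$. Its next state with $t=0$ is then $(i,x,x\cdot y,0)$. This repeats a state, because $x\cdot y\in\{0,y\}$. Thus the path reads no $a$ on an intermediate level, and has at most two states there. In total it has at most $4k+2(k-1)<6k$ states.

Take $k=13$. Both automata satisfy $2n+1\le157<169=k^2$. Their common observation set $\Lambda_{\le169}$ therefore meets the hypothesis of (M) for both, and no automaton is equivalent to both. For a bound $g\in o(n^2)$, choose $k$ so large that $g(n)\le k^2$ for all $n\le6k$. ∎

Requiring $\mathfrak A$ to be minimal does not rescue (M), since an acyclic path in the minimised automaton lifts to an acyclic path in the original.

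We turn to the condition that does guarantee success.

**4.4. Definition.** A *test pair* is a pair $(u,s)\in K\times S$ with $s<\hat u$. A set $\Lambda$ of observations on $\mathfrak A$ is *characteristic* if $S\Sigma\subseteq lhs(\Lambda)$ and $\Lambda$ separates every test pair.

**4.5. Correctness Theorem.** *Let $\Lambda$ be a finite characteristic set of observations on $\mathfrak A$. Then CGE ends with $\equiv_R$ equal to $\sim$ and with $\equiv_R^\Lambda$ equal to $\ker f$. Thus $H(\Lambda)$ is behaviourally equivalent to $\mathfrak A$ and has the least possible number of states.*

**Proof.** Every member of $K$ is listed. Call a candidate $u\to v$ *sound* if $u\sim v$. The state congruence $\sim$ relates no separated strings. So, by (T), as long as only sound candidates have been accepted, no sound candidate is rejected, and every sound candidate already examined lies in $\equiv_R$.

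Suppose that $u\to v$ is the first unsound candidate to be accepted. Let $\equiv$ be the congruence just after its acceptance, and write $u=x\sigma$ with $\sigma\in\Sigma$. The strings $x$ and $v$ are listed and below $u$, so $x\equiv\hat x$ and $v\equiv\hat v$. Hence

$$\hat x\sigma\ \equiv\ u\ \equiv\ v\ \equiv\ \hat v.$$

- If $\hat v<\hat u$, then $(\hat x\sigma,\hat v)$ is a test pair, since $\hat x\sigma\sim u$.
- If $\hat u<\hat v$, then $\hat u<v$, so the sound candidate $u\to\hat u$ was examined earlier. Hence $\hat v\equiv\hat u$, and $(\hat v,\hat u)$ is a test pair.

In both cases $\equiv$ relates two separated strings, contrary to (T).

So the final $\equiv_R$ is contained in $\sim$, and $u\equiv_R\hat u$ for all $u\in K$. The latter extends from $\varepsilon$ to all strings by induction on length, since

$$w\sigma\ \equiv_R\ \hat w\sigma\ \equiv_R\ \widehat{w\sigma}.$$

Therefore $\equiv_R$ equals $\sim$.

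The generators of $\equiv_R^\Lambda$ now lie in $\ker f$. Conversely, $\hat w\sigma\in lhs(\Lambda)$ gives

$$w\sigma\ \equiv_R^\Lambda\ \hat w\sigma\ \equiv_R^\Lambda\ f(\hat w\sigma)=f(w\sigma).$$

So every element of $\Sigma^+\cup\Omega$ is related to its image under $f$, and $\equiv_R^\Lambda$ equals $\ker f$. ∎

This completes the correctness proof. We next express it in terms of observation length, and show that the resulting length cannot be lowered for any automaton.

**4.6. Definition.** For a test pair $(u,s)$, let $\ell(u,s)$ be the least length of a string $w\in\Sigma^+$ with $f(uw)\ne f(sw)$. Such a string exists because $s<\hat u$. Let $\kappa(\mathfrak A)$ be the maximum of $|u|+\ell(u,s)$ over all test pairs, or $1$ if there are none.

**4.7. Threshold Theorem.** *For $L\ge1$ the following are equivalent.*

*(i) $L\ge\kappa(\mathfrak A)$.*

*(ii) $H(\Lambda)$ is behaviourally equivalent to $\mathfrak A$ for every finite set $\Lambda\supseteq\Lambda_{\le L}$ of observations on $\mathfrak A$.*

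*(iii) $H(\Lambda_{\le L})$ is behaviourally equivalent to $\mathfrak A$.*

*In particular, (M) holds for $\mathfrak A$ if, and only if, $\kappa(\mathfrak A)\le2n+1$.*

**Proof.** (i) ⇒ (ii). A test pair $(u,s)$ has $|s|\le|u|$, so $\Lambda_{\le L}$ separates it. If $s\in S\setminus\{\varepsilon\}$, then $(s,\varepsilon)$ is a test pair, so $|s|+1\le L$. Since also $L\ge1$, we have $S\Sigma\subseteq lhs(\Lambda)$. Thus $\Lambda$ is characteristic, and Theorem 4.5 applies.

(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). Run CGE on $\Lambda=\Lambda_{\le L}$. Every accepted candidate is sound, because $y\equiv_R v$ implies $yw\equiv_R^\Lambda vw$, and hence $f(yw)=f(vw)$, for all $w\in\Sigma^+$.

Suppose $L<\kappa(\mathfrak A)$, and choose an unseparated test pair $(u,s)$ with $u$ least. Then $|u|\le L$, for otherwise the prefix of $u$ of length $L$, paired with $\varepsilon$, would be a smaller choice. So $u\to s$ is an unsound candidate, and it is not skipped. We obtain a contradiction by showing that it is accepted. Consider the reducing SRS

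$$P=\{x\to\hat x\mid x\in K\setminus S,\ x<u\}\ \cup\ \{u\to s\}.$$

Proper prefixes of its left hand sides lie in $S$, and $u$ is not a prefix of any $x<u$. So at most one rule applies to any string, and $P$ is complete.

Every $y<u$ rewrites to $\hat y$ under $P$. Indeed, if $y\notin S$, its shortest prefix outside $S$ is one of the strings $x$ above, and applying $x\to\hat x$ lowers $y$ within its $\sim$-class. Now let $y\to v$ be accepted before $u\to s$ is examined. It is sound, and $y<u$, since $y=u$ would give $v<s<\hat u$. Both its sides therefore rewrite to $\hat y$. Hence $\equiv_P$ contains the congruence that (T) tests for $u\to s$.

Finally, no rule of $P$ increases length or has separated sides. So $f(yw)=f(Norm_P(y)\,w)$ whenever $w\in\Sigma^+$ and $|yw|\le L$. By (1), $\equiv_P$ relates no separated strings. By (T), $u\to s$ is accepted. ∎

For an explicit bound, write $u\sim_jv$ if $f(uw)=f(vw)$ whenever $1\le|w|\le j$. The *degree of distinguishability* $\rho$ is the least $j\ge0$ for which $\sim_j$ equals $\sim$.

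**4.8. Corollary.** *Let $\mathfrak A$ have $N$ states and longest acyclic path of length $n$. Then*

$$\kappa(\mathfrak A)\ \le\ n+\rho+1\ \le\ 2N-1.$$

*So (M) is true with either bound in place of $2n+1$, and is true as printed when $\rho\le n$. If $o_1,o_2,\dots$ enumerates all observations on $\mathfrak A$, then the sequence $H(\{o_1,\dots,o_i\})$ is eventually constant, minimal and behaviourally equivalent to $\mathfrak A$.*

**Proof.** The prefixes of any $s\in S$ are distinct members of $S$, so they reach distinct states. Hence $|s|\le n\le N-1$. Every test pair therefore has $|u|\le n+1$ and $\ell(u,s)\le\rho$.

We have $u\sim_{j+1}v$ if, and only if, $f(u\sigma)=f(v\sigma)$ and $u\sigma\sim_jv\sigma$ for all $\sigma\in\Sigma$. So the chain $\sim_0\ \supseteq\ \sim_1\ \supseteq\cdots$ decreases strictly until it reaches $\sim$. It starts with one class and ends with at most $N$, whence $\rho\le N-1$.

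For large $i$ the set $\{o_1,\dots,o_i\}$ contains $\Lambda_{\le2N-1}$. It is then characteristic, and Theorem 4.5 gives the last assertion. ∎

## 5 Conclusions

The correctness of CGE rests on one fact: the first unsound rule to be accepted would identify a test pair. This yields learning in the limit for finite state automata when all observations are retained. We make no claim about the additional filtering of observations in Algorithm 3 of [Meinke 2010], which is not part of (M).

The printed bound $2n+1$ fails because states can be reached in $n$ steps and yet require on the order of $n^2$ further steps to tell apart. The exact length that CGE needs is $\kappa(\mathfrak A)$. We have not determined how large $\kappa(\mathfrak A)$ can be as a function of $n$ and $|\Sigma|$.
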